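# A Pointwise Proof of the Measure Bound for Sparse Signal Recovery with Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Trzasko and Manduca bounded the measure of the set of residual signals that a restricted isometry argument fails to exclude when a sparse signal is reconstructed with a concave prior. Their proof passes through an auxiliary lemma and the inequalities of Chernoff, Hoeffding, Jensen, and Edmundson–Madansky. In this note, the same bound is obtained by integrating one explicit function. The proof uses only the definition of convexity and elementary integration, and it retains every constant and the full range of parameters. For the standard priors, the relaxation trend previously observed numerically is also verified directly.

**Keywords:** Compressed Sensing, Concave Priors, Restricted Isometry Property, Weak Recoverability.

## I. INTRODUCTION

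Classical sampling theory ties the number of measurements of a signal to its bandwidth. Compressed Sensing [1], [2] ties it instead to the number $S$ of nonzero entries. Given measurements $\Phi f$ of a sparse signal $f\in\mathbb R^N$, one would like to find the sparsest signal consistent with them. That search is intractable in general, so it is commonly replaced by

$$\min_u \sum_x \rho_\sigma(|u(x)|)\quad\text{s.t.}\quad \Phi u=\Phi f, \tag{1}$$

where $\rho_\sigma$ is concave. The choice $\rho_\sigma(t)=t$ gives $\ell_1$-minimization. Chartrand [3] studied the power prior

$$\rho_\sigma(t)=t^\sigma\qquad(0<\sigma\le 1), \tag{2}$$

while the logarithmic, Laplace, and Geman priors,

$$\ln(1+t/\sigma),\qquad 1-e^{-t/\sigma},\qquad \frac{t}{t+\sigma}, \tag{3}$$

arise in the methods of [4] and [5].

To treat general priors, Trzasko and Manduca [6, Theorem 1] bounded the measure of a set of viable residual signals. They first reduce the problem to an exponential moment by Chernoff's bound [7], and then reduce that moment to a mean following Hoeffding [8]. A separate lemma estimates the mean by the inequalities of Jensen and Edmundson–Madansky [9], [10]. No other proof of their theorem is known to the present author.

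In this note, that succession of integral estimates is replaced by a single function whose integral *equals* the desired bound. The underlying ideas are classical. The chord of the exponential is Hoeffding's [8], and both it and the trapezoidal approximation are used in [6]. Bounding an event by a nonnegative product that is at least one on it is a standard form of the moment method; see [11]–[13]. Reflection about the midpoint is borrowed from a familiar proof of the Hermite–Hadamard inequality; see, e.g., [14]. The contribution is their combination into one explicit majorant.

Section II defines the set to be measured. Section III states and proves the bound and compares the two proofs. Section IV, which the proof does not need, examines the priors (2) and (3).

## II. WHICH RESIDUAL SIGNALS REMAIN VIABLE?

### A. Priors and Isometry Constants

Throughout, $\rho=\rho_\sigma:[0,\infty)\to[0,\infty)$ is concave with $\rho(0)=0$. This includes every concave metric prior of [6]. Such a function is nondecreasing, since a concave function that decreases somewhere is eventually negative.

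The restricted isometry constant $\delta_k$ of $\Phi$ [15] is the least $\delta$ for which

$$(1-\delta)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta)\|v\|_2^2$$

holds for all $v$ with at most $k$ nonzero entries. Fix an integer $S\ge1$ and numbers $M\ge S$ and $0<\delta_{2M}\le1$, and put

$$\beta=\frac{1-\delta_{2M}}{\delta_{2M}}\sqrt{\frac{S}{2M}},\qquad g(t)=\rho(t)-\frac MS\,\rho(\beta t). \tag{4}$$

### B. The Viable Set

Let $h_1,\dots,h_S$ denote the magnitudes of a reconstruction residual on the support of $f$, each assumed to be at most $\epsilon>0$. The analysis of (1) in [5], [6] leads to the set of viable residuals

$$\Lambda=\Big\{h\in[0,\epsilon]^S\setminus\{0\}:\ \sum_{i=1}^S g(h_i)\ge0\Big\}. \tag{5}$$

That analysis only motivates (5), and none of it is used below.

As in [6], the $h_i$ are taken to be independent and uniform on $[0,\epsilon]$, so that

$$\mathbb P(\Lambda)=\epsilon^{-S}\operatorname{vol}(\Lambda).$$

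Weak recoverability means $\mathbb P(\Lambda)=0$. Being a difference of monotone functions, $g$ is bounded and Borel measurable on $[0,\epsilon]$.

## III. A POINTWISE PROOF OF THE MEASURE BOUND

### A. Bounding the Viable Set

Let $a$ and $b$ be the infimum and supremum of $g$ on $[0,\epsilon]$. For $\tau>0$, set

$$C_1=\frac{e^{\tau b}-e^{\tau a}}{b-a},\qquad C_2=\frac{be^{\tau a}-ae^{\tau b}}{b-a}.$$

Thus $C_1>0$, and the line $C_1y+C_2$ meets $e^{\tau y}$ at $y=a$ and $y=b$. If $a=b$, both equal $g(0)=0$, and the limiting values $C_1=\tau$, $C_2=1$ have the same properties.

**Theorem 1** (Trzasko and Manduca [6]): For every $\tau>0$ and every integer $R\ge1$,

$$\mathbb P(\Lambda)\le\Big(C_1\Big[\rho\Big(\frac\epsilon2\Big)-\xi\Big]+C_2\Big)^S, \tag{6}$$

where

$$\xi=\frac{M}{2SR}\sum_{r=0}^{R-1}\Big[\rho\Big(\epsilon\beta\frac rR\Big)+\rho\Big(\epsilon\beta\frac{r+1}R\Big)\Big].$$

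*Proof:* Let $p$ be the broken line interpolating $\frac MS\rho(\beta t)$ at $t=0,\epsilon/R,\dots,\epsilon$, and define on $[0,\epsilon]$

$$w(t)=C_1\Big[\rho\Big(\frac\epsilon2\Big)+\frac{\rho(t)-\rho(\epsilon-t)}2-p(t)\Big]+C_2. \tag{7}$$

Concavity gives $\rho(\epsilon/2)\ge\frac12[\rho(t)+\rho(\epsilon-t)]$ and $p(t)\le\frac MS\rho(\beta t)$, so the bracket in (7) is at least $g(t)$. Since $e^{\tau y}$ lies below its chord on $[a,b]$,

$$w(t)\ge C_1g(t)+C_2\ge e^{\tau g(t)}.$$

Hence $\prod_i w(h_i)$ is positive on $[0,\epsilon]^S$ and at least $1$ on $\Lambda$, so

$$\mathbb P(\Lambda)\le\frac1{\epsilon^S}\int_{[0,\epsilon]^S}\prod_{i=1}^S w(h_i)\,dh=\Big(\frac1\epsilon\int_0^\epsilon w(t)\,dt\Big)^S. \tag{8}$$

This is exactly (6): the difference $\rho(t)-\rho(\epsilon-t)$ integrates to zero by symmetry, and the $R$ trapezoids under $p$ have total area $\epsilon\xi$. ∎

### B. Comparison with the Original Argument

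The proof above is simpler than that of [6] in three respects.

1. *There is no auxiliary lemma.* Most of the original argument is spent estimating the mean of $g$ and the mean of $e^{\tau g}$. Neither quantity is formed here.
2. *There is one inequality between integrals instead of four.* It is the first step of (8), and the resulting integral is evaluated exactly, by inspection.
3. *There are fewer prerequisites.* Jensen's integral inequality is not needed, nor is the supporting line theorem on which its usual proof rests. The antisymmetric term in (7) takes the place of the supporting line. Each comparison that remains is between a function and one of its chords, which is the definition of concavity or convexity.

*Remark 1:* The exponential weight and the trapezoids are common to both proofs, as the constants in (6) are defined by them. The gain is in length, structure, and prerequisites; no new concentration inequality is claimed. The original proof could also be abbreviated by quoting Hoeffding's estimate together with the composite Hermite–Hadamard inequality (e.g., [16]), but this would only move its steps into the citations.

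## IV. EXAMPLES OF SMALL AND VANISHING MEASURE

In [6], the bound (6) is evaluated numerically to show that larger values of $\delta_{2M}$ give small measure as $\sigma\to0$. It is conjectured there that a sufficiently small bound indicates zero measure. Both points can be settled directly for the priors (3).

**Proposition 1:** Fix $M>S$, $\epsilon>0$, and $0<\delta_{2M}<1$.

(i) For each prior in (2) and (3), $\mathbb P(\Lambda)\to0$ as $\sigma\to0$.

(ii) For each prior in (3) and every $\sigma>0$, $\mathbb P(\Lambda)=0$ if and only if

$$\delta_{2M}\le\Big[1+\sqrt{2S/M}\Big]^{-1}. \tag{9}$$

*Proof:* Write $\lambda=M/S>1$.

(i) For each of the four priors and each $t>0$, the ratio $\rho_\sigma(\beta t)/\rho_\sigma(t)$ tends to $1$. Thus $g(t)<0$ for all sufficiently small $\sigma$. Every fixed $h\in(0,\epsilon]^S$ therefore lies outside $\Lambda$ for all sufficiently small $\sigma$, and bounded convergence gives the claim.

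(ii) By (4), condition (9) is equivalent to $\lambda\beta\ge1$. If it holds, monotonicity and strict concavity give

$$\lambda\rho(\beta t)\ge\lambda\rho(t/\lambda)>\rho(t)\qquad(t>0),$$

so $\Lambda$ is empty. If it fails, then $\rho'(0)=1/\sigma$ gives $g'(0)=(1-\lambda\beta)/\sigma>0$. Hence $g>0$ on some interval $(0,\eta)$ with $0<\eta\le\epsilon$, and $\mathbb P(\Lambda)\ge(\eta/\epsilon)^S>0$. ∎

*Remark 2:* For the priors (3), decreasing $\sigma$ makes the viable set arbitrarily small, but the threshold at which its measure is exactly zero does not move. Apart from its endpoint, (9) is the $\ell_1$ condition in [6, Eq. (15)]. Beyond that threshold, the plots in [6] for these priors should therefore be read as showing small positive measure. Chen and Gu [17, Theorems 1 and 2] found a closely related contrast: recovery of a fixed signal improves as a bounded weakly convex prior is sharpened, while the null space constant remains that of $\ell_1$.

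## V. SUMMARY

The measure bound of Trzasko and Manduca is the exact mean of the product $\prod_i w(h_i)$, which dominates the indicator of the viable set. This observation proves the bound for all concave priors and all admissible parameters without an auxiliary lemma or a quoted probability inequality. For the standard priors and $M>S$, the measure tends to zero with $\sigma$. For the logarithmic, Laplace, and Geman priors, it vanishes exactly under a condition independent of $\sigma$.
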